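# GEOMETRIC CONVERGENCE OF THE NORMALIZED PERCEPTRON ALGORITHM WITH A SMALL LEARNING RATE ON ALMOST EVERY STRONGLY NON-SEPARABLE FINITE TRAINING SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the normalized perceptron without threshold, with inputs drawn uniformly and independently from a finite training set in $R^k$, $k\ge2$. We assume that every weight vector makes at least $30k$ errors on this set. For each sufficiently small learning rate and almost every such set, we prove that there are finitely many ergodic stationary distributions and that all of them are absolutely continuous. From every initial vector, the law of the weights converges geometrically in Wasserstein distance. The stationary distribution is unique if the examples meet every open quadrant, but not in general. On almost every such set, the standard perceptron cannot converge faster than polynomially.

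2010 Mathematics Subject Classification: 60J05, 37A25, 62M45.

Keywords and phrases: normalized perceptron algorithm, finite training sets, Markov chains, geometric ergodicity, transversality.

## 1. Introduction

A single-layer perceptron without threshold classifies an input $x\in R^k$ by the sign of $w\cdot x$, where $w$ is its weight vector. After the inputs of one class are multiplied by $-1$, a training set becomes a list $z=(z_1,\dots,z_N)$, and $w$ is correct on example $i$ when $w\cdot z_i>0$. Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. Rosenblatt's algorithm [15] with learning rate $\eta>0$ is

$$W_n=W_{n-1}+\eta z_{I_n}1_{\{W_{n-1}\cdot z_{I_n}\le0\}}.\tag{1.1}$$

On a separable training set the weights change only finitely often. On a non-separable one they change forever. The Perceptron Cycling Theorem (Efron [9], Minsky and Papert [12]) shows that they remain bounded, but it does not describe their distribution.

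Burton, Dehling and Venema [6] treated the weights as a Markov chain and introduced the normalized algorithm

$$W_n=\frac{W_{n-1}+\eta z_{I_n}1_{\{W_{n-1}\cdot z_{I_n}\le0\}}}{\big|W_{n-1}+\eta z_{I_n}1_{\{W_{n-1}\cdot z_{I_n}\le0\}}\big|}\tag{1.2}$$

on the unit sphere. Venema [18] proved geometric ergodicity when $k=2$ and each input is a fresh Gaussian vector. That proof bounds the density of one transition from below.

On a finite training set there is no such density: given $W_0$, the vector $W_n$ takes finitely many values. Convergence theorems for stochastic gradient methods with constant step size rest on contraction (Dieuleveut, Durmus and Bach [8]), on irreducibility (Bianchi, Hachem and Schechtman [2]), or on monotonicity (Shirokoff and Zaleski [16]). The maps in (1.2) are discontinuous, and for small $\eta$ they turn out to expand on average. The theory of expanding maps (Lasota and Yorke [11], Pelikan [13]) concerns absolutely continuous initial laws. It neither covers a prescribed initial vector nor excludes singular stationary distributions. Classifications of all stationary distributions, such as [1], [4] and [5], concern homogeneous or smooth invertible systems.

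Our main result, Theorem 3.6, gives both conclusions for (1.2). Suppose that every weight vector makes at least $30k$ errors. For small $\eta$ and almost every such training set, *every* stationary distribution has a density, and the chain converges geometrically in Wasserstein distance from *every* initial vector. The bound on $\eta$ is locally uniform in the training set. Corollaries 3.7 and 3.8 give uniqueness under a quadrant condition, which holds with high probability for a Gaussian sample of size proportional to $k$. Proposition 3.9 shows that geometric convergence fails for (1.1). To our knowledge, Theorem 3.6 is the first result of this kind for a perceptron algorithm on generic finite data.

The proof differentiates the weights with respect to the training set. In Section 2, we show that this derivative is spread out in many dimensions. In Section 3, we use this to discard one null set of training sets that serves for all initial vectors at once. Averaging over parameters in this way is the transversality method of Solomyak [17] and Peres and Schlag [14]. The Lyapunov function in Lemma 2.3 follows Davis and Drusvyatskiy [7]. Lemmas 3.4 and 3.5 adapt growth and renewal arguments familiar from hyperbolic dynamics; see Young [19].

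## 2. Sufficient Conditions for Expansion and for Sensitivity to the Training Set

Let $k\ge2$ and $d=k-1$. Write $S$ for the unit sphere, $\varphi$ for its uniform distribution, and $\mathrm{pr}_w$ for the orthogonal projection onto $T_wS=w^\perp$. The chain (1.2) has kernel $P$, and $\mathbb P_w,\mathbb E_w$ refer to the start $W_0=w$.

**Definition 2.1.** The *depth* of a training set $z$ is $\min_{w\in S}\#\{i:w\cdot z_i<0\}$.

Put $m=30k$. The $m$th smallest of the numbers $w\cdot z_i$ is continuous in $(w,z)$, so the training sets of depth at least $m$ form an open subset of $(R^k)^N$. Fix a compact subset $K$ of it, and a compact neighborhood $K'$ of $K$ inside it. There are $R,c_0>0$ such that, for all $z\in K'$ and $w\in S$,

$$\max_i|z_i|\le R,\qquad w\cdot z_i\le-2c_0\ \text{ for at least } m\text{ indices } i.\tag{2.1}$$

In this section $z\in K'$ is arbitrary and $\eta$ is sufficiently small in terms of $K'$. The positive constants $c,C$ depend only on $K'$ unless we say otherwise.

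The map $f_i(w)=(w+\eta z_i)/|w+\eta z_i|$ is a diffeomorphism of $S$. Call $t$ an *update time* if $W_{t-1}\cdot z_{I_t}\le0$. Put $r_t=|W_{t-1}+\eta z_{I_t}|$ at update times and $r_t=1$ otherwise, and define

$$\Lambda_{s,t}=\prod_{s<u\le t}r_u^{-1},\qquad\Lambda_t=\Lambda_{0,t}.$$

The *branch* $g_t$ of a path is the composition of the maps $f_{I_u}$ over its update times $u\le t$. With the list of updates held fixed, $g_t$ is a smooth function of the initial vector and of $z$. Branches from time $s$ to time $t$ are defined in the same way.

**Lemma 2.2.** *There are $\lambda=c\eta$ and $\kappa=C\eta^2$ such that, for $s\le t$:*

(a) *$\Lambda_{s,t}\ge e^{-\kappa(t-s)}$, and the derivative on $T_{W_s}S$ of the branch from $s$ to $t$ has all its singular values in $[e^{-\kappa(t-s)}\Lambda_{s,t},\Lambda_{s,t}]$.*

(b) *$\mathbb E[\Lambda_{s,t}^{-1}\mid W_0,\dots,W_s]\le e^{-2\lambda(t-s)}$.*

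**Proof.** With $r=|w+\eta z_i|$, we have

$$D_wf_i=r^{-1}\mathrm{pr}_{f_i(w)},\qquad D_{z_i}f_i=\eta r^{-1}\mathrm{pr}_{f_i(w)}.\tag{2.2}$$

The angle between $w$ and $f_i(w)$ is $O(\eta)$, so on $T_wS$ the projection has singular values in $[1-C\eta^2,1]$. Moreover,

$$\log r_t^{-1}=\eta\,(W_{t-1}\cdot z_{I_t})_-+O(\eta^2).\tag{2.3}$$

This proves (a). By (2.1), the conditional mean of $(W_{t-1}\cdot z_{I_t})_-$ is at least $2c_0m/N$, which gives (b). □

We take $\eta$ so small that $\kappa\le\lambda/100$. By the Borel–Cantelli lemma, all Lyapunov exponents are then at least $0.99\lambda$. Thus the normalization makes the algorithm expanding.

The next lemma says that the weights nevertheless stay in one small region most of the time. Put

$$\ell=\lceil\log(1/\eta)\rceil,\qquad p=\lceil1/\eta\rceil,\qquad T=\ell^3p.$$

Let $D_j$ be the diameter of the path over the $j$th *period* $jp\le t\le(j+1)p$.

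**Lemma 2.3.** *From every initial vector, with probability at least $1-\exp(-\eta^{-1/4})$,*

$$\sum_{j<\ell^3}D_j^2\le C\quad\text{and}\quad\Lambda_{s,t}\ge ce^{c\eta(t-s)}\ \text{ for all } s\le t\le T.\tag{2.4}$$

**Proof.** The second assertion follows from (2.3) and Azuma's inequality, applied to each stretch of $p$ steps. It fails with probability at most $Te^{-c/\eta}$.

Let $L(w)=N^{-1}\sum_i(w\cdot z_i)_-\le R$. An update equals $\eta\,\mathrm{pr}_wz_i+O(\eta^2)$. Hence, for every $q\in S$,

$$\mathbb E_w|W_1-q|^2\le|w-q|^2-2\eta\big(L(w)-L(q)\big)+R\eta|w-q|^2+C\eta^2.\tag{2.5}$$

Define $M(w)=\min_{q\in S}\{|w-q|^2+L(q)/R\}$. Choose a minimizer $q(w)$ and put $u(w)=|w-q(w)|$. Then $L(w)-L(q(w))\ge Ru(w)^2$, so (2.5) gives

$$\mathbb E_wM(W_1)\le M(w)-R\eta\,u(w)^2+C\eta^2.$$

The function $M$ is bounded and Lipschitz, and steps have size $O(\eta)$. By Azuma's inequality, $\eta\sum_{t<T}u(W_t)^2\le C$ except with probability $\exp(-c\eta^{-1/2}\ell^{-3})$.

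Now fix $s<T$ and write $q=q(W_s)$, $u=u(W_s)$. By minimality, every $w\in S$ satisfies

$$L(q)-L(w)\le R|W_s-w|^2\le2R(u^2+|w-q|^2).$$

By (2.5), for $t\ge s$ the process $Y_t=|W_t-q|^2$ has conditional drift at most $C\eta(Y_t+u^2)+C\eta^2$. The inequalities of Azuma and Gronwall give $Y_t\le C(u^2+\eta^{1/4})$ for $s\le t\le s+2p$, except with probability $\exp(-c\eta^{-1/2})$. Take a union bound over $s$.

For $j\ge1$ and $(j-1)p\le s<jp$, we obtain $D_j^2\le C(u(W_s)^2+\eta^{1/4})$. Averaging over $s$ and summing over $j$ proves the first assertion. □

We turn to the dependence on $z$. Given a nonzero $\zeta_0\in T_wS$, define $\zeta_t\in T_{W_t}S$ and $G_t\in(R^k)^N$ by

$$(D_wg_t)^\top\zeta_t=\zeta_0,\qquad G_t=(D_zg_t)^\top\zeta_t.$$

Both are linear in $\zeta_0$, and $G_0=0$. They change only at update times. By (2.2), at such a time only component $I_t$ of $G$ changes, and

$$G_{t,I_t}-G_{t-1,I_t}=\eta r_t^{-1}\zeta_t,\qquad|\zeta_t-\zeta_{t-1}|\le C\eta|\zeta_{t-1}|.\tag{2.6}$$

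Lemma 2.2(a) also gives $|\zeta_t|\le e^{2\kappa(t-s)}|\zeta_s|$ for $s\le t$.

**Theorem 2.4.** *Let $a=13k$ and $y\in(R^k)^N$, and put*

$$V_n=|\zeta_n|\,\big(|G_n-y|+|\zeta_n|\big)^{-a}.$$

*Then $\mathbb E_wV_n\le C_\eta|\zeta_0|^{1-a}$, where $C_\eta$ does not depend on $z\in K'$, $w$, $\zeta_0$, $y$ or $n$.*

**Proof.** We have $V_0\le|\zeta_0|^{1-a}$, and (2.6) gives $V_{t+1}\le e^{C\eta}V_t$. By the Markov property and homogeneity, it suffices to prove $\mathbb E_wV_T\le V_0$ for all $w$, all $y$ and all unit vectors $\zeta_0$.

Let $\mathcal G$ be the event (2.4). Its complement contributes at most $\exp(C\ell^3-\eta^{-1/4})V_0\le V_0/2$. On $\mathcal G$, for $s\le t\le T$ and a constant $C_1\ge1$,

$$|\zeta_t|\le Ce^{-c\eta(t-s)}|\zeta_s|,\qquad|G_t-G_s|\le C_1|\zeta_s|.\tag{2.7}$$

*Step 1: blocks.* Put $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ with $|\zeta_t|\le\eta|\zeta_{\tau_{j-1}}|$. Then $|\zeta_{\tau_j}|\ge(\eta/2)^j$. Block $j$ is the interval $[\tau_{j-1},\tau_j]$, and it is longer than a period. Call it *confined* if it lasts at most $C\ell p$ steps and the path stays within $c_0/R$ of $W_{\tau_{j-1}}$ throughout.

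On $\mathcal G$, every block completed by time $T$ obeys the length bound, by (2.7). If it is not confined, the Cauchy–Schwarz inequality shows that the periods it meets have $\sum D_i^2\ge c/\ell$. A period meets at most two blocks. So on $\mathcal G$ at most $C\ell$ of the completed blocks are not confined.

Call an index $j\ge0$ *close* if $|G_{\tau_j}-y|\le2C_1|\zeta_{\tau_j}|$.

*Step 2: one block.* We claim that, given the past up to $\tau_{j-1}$, the probability that block $j$ is confined and $j$ is close is at most $\eta^{a+1}$. After shifting time, rescaling and changing $y$, we may assume that $j=1$. Write $\tau=\tau_1$.

Choose a set $J$ of $m$ indices with $W_0\cdot z_i\le-2c_0$. In a confined block, each presentation of an index in $J$ causes an update. Let $H$ be the subspace of $R^J$ with coordinate sum zero. Let $v_i$ be the projection of the $i$th basis vector onto $H$ for $i\in J$, and let $v_i=0$ otherwise. Define

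$$\theta_t=\zeta_t\cdot\zeta_0,\qquad X_t=\sum_{s\le t}\theta_{s-1}v_{I_s}.$$

For $t\le C\ell p$ we have $|\zeta_t|\le2$. By (2.6), in a confined block the projection of $(G_{\tau,i}\cdot\zeta_0)_{i\in J}$ onto $H$ equals $\eta(X_\tau+O(\ell))$. If the index is also close, then

$$|X_\tau-x|\le C\ell\tag{2.8}$$

for a non-random $x\in H$. Further, with $n_0=\lfloor c/\eta\rfloor$, (2.6) gives $\theta_t\ge1/2$ for $t\le n_0$. In particular $\tau>n_0$.

Put $b=a+2$ and

$$Q_t=|X_t-x|^2+\ell^4+\frac{(n_0-t)_+}{16N}.$$

The increment $X_{t+1}-X_t$ has conditional mean zero and covariance $(\theta_t^2/N)\mathrm{Id}_H$. Since $m\ge2b+4$, the Laplacian in $X\in H$ satisfies

$$\Delta Q^{-b}\le-2b(m-2b-3)Q^{-b-1}\le-2bQ^{-b-1}.$$

By Taylor's formula, the move of $X$ changes $Q_t^{-b}$ in conditional mean by at most

$$-\frac bN\theta_t^2Q_t^{-b-1}+C|\theta_t|^3Q_t^{-b-3/2}\le-\frac b{2N}\theta_t^2Q_t^{-b-1},$$

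because $Q_t\ge\ell^4$ is large. The decrease of the last term of $Q_t$ adds at most $\frac b{8N}Q_t^{-b-1}$. It occurs only when $t<n_0$, where $\theta_t^2\ge1/4$. So $Q_t^{-b}$ is a supermartingale for $t\le C\ell p$.

It starts below $C\eta^b$, and (2.8) implies $Q_\tau^{-b}\ge(2\ell^4)^{-b}$. The maximal inequality bounds the probability in question by $C(\eta\ell^4)^b\le\eta^{a+1}$.

*Step 3: summation.* On $\mathcal G$ we have $|\zeta_T|\le Ce^{-c\ell^3}$. If the index $0$ is not close, then $|G_T-y|\ge|y|/2$ on $\mathcal G$, and so $V_T\le Ce^{-c\ell^3}V_0\le V_0/2$.

If $0$ is close, then $V_0\ge c$. Let $j\ge1$ be the first index that is not close or has $\tau_j>T$. In either case, on $\mathcal G$,

$$|G_T-y|+|\zeta_T|\ge(\eta/2)^j.$$

At least $j-1-C\ell$ of the first $j-1$ blocks are confined and have a close index. Step 2 therefore gives

$$\mathbb E_w[V_T;\mathcal G]\le Ce^{-c\ell^3}\sum_{j\ge1}(2/\eta)^{aj}\,2^j\,\eta^{(a+1)(j-1-C\ell)}\le e^{-c\ell^3+C\ell^2}\le V_0/2.\qquad\square$$

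**Corollary 2.5.** *Let $B\ge1$, $\Lambda\ge e^{\lambda n}$ and $y\in(R^k)^N$. From any initial vector, the probability that $\Lambda\le\Lambda_n\le B\Lambda$ and that some $\xi\in T_{W_n}S$ satisfies*

$$B^{-1}\le|\xi|\le B,\qquad|(D_zg_n)^\top\xi-y|\le B$$

*is at most $C_{\eta,B}\Lambda^{-11k}$. Whenever $\Lambda_n\le B\Lambda$, we also have $\|D_zg_n\|\le C_{\eta,B}\Lambda^{1.03}$.*

**Proof.** Here constants may depend on $\eta$ and $B$, and we may assume that $\Lambda$ is large. Since $e^{\kappa n}\le\Lambda^{0.01}$, the linear maps $\zeta_0\mapsto\zeta_n$ and $\zeta_0\mapsto G_n$ have norms at most $\Lambda^{0.02}$ and $C\Lambda^{0.03}$. Together with $\|D_wg_n\|\le\Lambda_n$, this gives the last assertion.

On the event in question, $(D_wg_n)^\top\xi$ has length between $c\Lambda^{0.99}$ and $C\Lambda$. Take a $\Lambda^{-0.03}$-net of this annulus in $T_wS$, with at most $C\Lambda^{1.03d}$ points. For the nearest net point $\zeta_0$, we have $|\zeta_n-\xi|\le\Lambda^{-0.01}$ and $|G_n-y|\le C$. Hence $V_n\ge c$. By Theorem 2.4 and a union bound, the probability is at most $C\Lambda^{1.03d-0.99(13k-1)}\le C\Lambda^{-11k}$. □

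## 3. Geometric Convergence of the Normalized Weight Process on a Finite Training Set

Fix $\eta$ small enough for Section 2. From now on, constants may depend on $\eta$, and also on $z$ once $z$ has been fixed. They never depend on the initial vector. The exponent $\gamma>0$ may decrease from line to line. Densities are taken with respect to $\varphi$, and $\rho P^n$ is the law at time $n$ for the initial law $\rho$.

**Definition 3.1.** The *Wasserstein distance* $\mathcal W(\sigma,\sigma')$ is the infimum of $\mathbb E|X-X'|$ over couplings of $\sigma$ and $\sigma'$. A Borel set $A\subset S$ is *regular* if the $h$-neighborhood of its boundary has $\varphi$-measure $O(h)$. Hemispheres and finite intersections of them are regular.

We first show that the chain rarely comes near a discontinuity. Put $\mathrm{gap}(w)=\min_i|w\cdot z_i|$.

**Lemma 3.2.** *For almost every $z\in K$ there are $C,\gamma>0$ such that, for all $w$, $n$ and $h\ge0$,*

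$$\mathbb P_w\big(\mathrm{gap}(W_n)\le h\big)\le C(h^\gamma+e^{-\gamma n}).$$

**Proof.** Let $\mathcal F_n$ consist of the functions

$$F(w,z)=z_i\cdot f_{i_t}\circ\dots\circ f_{i_1}(w),\qquad0\le t\le n,$$

with arbitrary indices. There are at most $C^n$ of them, and their $C^2$ norms on $S\times K'$ are at most $C^n$. Put $h_n=e^{-C_2n}$, with $C_2$ large. Call $z\in K$ *$n$-exceptional* if there are $w\in S$ and $F_1,\dots,F_k\in\mathcal F_n$ with

$$|F_j(w,z)|\le h_n\ \text{ for all } j,\qquad|\nabla_zF_1\wedge\dots\wedge\nabla_zF_k|(w,z)\ge1.$$

We may move $w$ to an $h_n$-net of $S$ if we replace these two bounds by $C^nh_n$ and $1/2$.

Fix the net point and the functions, and cover $K$ by cubes of side $C_3^{-n}$. Suppose a cube contains a point satisfying the new bounds. Some $k\times k$ minor of the Jacobian matrix is at least $c$ in absolute value there. For large $C_3$, the $C^2$ bound makes $(F_1,\dots,F_k)$ injective on the cube in the corresponding $k$ coordinates, with Jacobian at least $c/2$. So the points satisfying the bounds have total measure at most $C^nh_n^k$.

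The net has $O(h_n^{-d})$ points. Hence the $n$-exceptional set has measure at most $C^nh_n$, which is summable for large $C_2$. Fix $z$, with all $z_i\ne0$, that is $n$-exceptional for only finitely many $n$.

For large $n$ and any $w$, there is then a subspace $E$ of dimension at most $d$ such that

$$F\in\mathcal F_n,\ \ |F(w,z)|\le h_n\quad\Longrightarrow\quad\mathrm{dist}(\nabla_zF(w,z),E)\le1.$$

Otherwise we could choose $k$ such gradients in turn, each at distance more than $1$ from the span of the previous ones.

Suppose that $|W_n\cdot z_i|\le h_n$. Apply the implication to $F=z_i\cdot g_n$, and put $\xi=\mathrm{pr}_{W_n}z_i$. Then $|\xi|\asymp1$, and $(D_zg_n)^\top\xi$ lies within distance $2$ of $E$. If $\Lambda\le\Lambda_n\le2\Lambda$ with $\Lambda\ge e^{\lambda n}$, this vector lies in one of $C\Lambda^{1.03d}$ non-random unit balls. Corollary 2.5 bounds the probability of this by $C\Lambda^{1.03d-11k}\le C/\Lambda$.

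Sum over dyadic $\Lambda$, and use $\mathbb P_w(\Lambda_n<e^{\lambda n})\le e^{-\lambda n}$. We get

$$\sup_w\mathbb P_w(\mathrm{gap}(W_n)\le h_n)\le Ce^{-\lambda n}.$$

For general $h\le1$, apply this bound to the last $\min(n,\lfloor C_2^{-1}\log(1/h)\rfloor)$ steps. □

We next measure the smoothness of $P^n(w,\cdot)$. Take a smooth partition of unity $(\chi_\alpha)$ subordinate to the $2k$ open coordinate hemispheres. For a signed measure $\sigma$, let $\sigma^\alpha$ be the projection of $\chi_\alpha\sigma$ onto the corresponding coordinate hyperplane. We regard it as a measure on the torus $(R/2\pi Z)^d$. Its Fourier coefficients are, up to a constant factor,

$$\hat\sigma(\alpha,\xi)=\int\chi_\alpha(w)e^{-i\xi\cdot w}\,d\sigma(w),$$

where $\xi$ is an integer vector in that hyperplane. On a neighborhood of the support of $\chi_\alpha$, we have $|\mathrm{pr}_w\xi|\ge c|\xi|$.

Let $\Delta_j$, $j\ge0$, be the usual smooth Littlewood–Paley operators on the torus, and put $[\sigma]_j=\sum_\alpha\|\Delta_j\sigma^\alpha\|_1$. The kernel bounds for $\Delta_j$ and Parseval's identity give

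$$[\sigma]_j\le C\|\sigma\|_{TV},\qquad[\delta_x-\delta_{x'}]_j\le C2^j|x-x'|,\qquad[\sigma]_j^2\le C\sum_\alpha\sum_{|\xi|\asymp2^j}|\hat\sigma(\alpha,\xi)|^2,\tag{3.1}$$

the last for $j\ge1$.

**Lemma 3.3.** *For almost every $z\in K$ there are $C,\gamma>0$ such that $[P^n(w,\cdot)]_j\le C2^{-\gamma j}$ for all $w\in S$, $j\ge0$ and $n\ge Cj$.*

**Proof.** We may assume that $j$ is large. Put $\delta=2^{-j}$, $\Lambda=\delta^{-1/3}$ and $n_1=\lfloor\lambda^{-1}\log\Lambda\rfloor$. Let $n\ge2n_1$.

*Step 1: going back until the expansion is about $\Lambda$.* Let $\psi(x)=\min\{1,(x/\Lambda-2)_+\}$. For a path of length $t\le n_1$, define the weight $c_t=\psi(\Lambda_{0,t})-\psi(\Lambda_{1,t})$. Define the signed kernel $Q_t(x,\cdot)=\mathbb E_x[c_t\delta_{W_t}]$.

The weights of the final segments of lengths $1,\dots,n_1$ telescope to $\psi(\Lambda_{n-n_1,n})$. By Lemma 2.2(b), this equals $1$ except with probability $C/\Lambda$. Hence

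$$\Big\|P^n(w,\cdot)-\sum_{t=1}^{n_1}\int P^{n-t}(w,dx)\,Q_t(x,\cdot)\Big\|_{TV}\le C/\Lambda.\tag{3.2}$$

Call a path of length $t$ *relevant* if $\Lambda\le\Lambda_t\le4\Lambda$. The weight of any other path is zero. Along a relevant path, $\Lambda_{s,u}\le4\Lambda^{1.01}$ for all $s\le u\le t$, by Lemma 2.2(a).

*Step 2: freezing the branches.* Each $f_i$ extends holomorphically in $(w,z)$ to a fixed complex neighborhood of $S\times K'$. Perturb the initial data $(x,z)$ of a relevant path by a complex amount of size $\varepsilon\le\delta^{0.4}$, keeping its list of updates. By (2.2), the displacement $e_u$ at time $u$ satisfies

$$e_u\le r_u^{-1}(1+Ce_{u-1})e_{u-1}+C\varepsilon$$

while it remains small. Since $t=O(j)$, induction gives

$$e_u\le Cj\Lambda^{1.01}\varepsilon\le\delta^{-0.34}\varepsilon\le\delta^{0.06}\qquad(u\le t).\tag{3.3}$$

By Cauchy's estimates, on the ball of radius $\delta^{0.4}/2$ the derivatives of the branch of order $l\ge1$ are $O_l(\delta^{0.06-0.4l})$.

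Partition $S$ into $O(\delta^{-0.9d})$ sets of diameter at most $\delta^{0.9}$, and cover $K$ by a grid of cubes of side $\delta^{0.9}$. A *cell* is the product of such a set and such a cube. Choose a base point $(x^0,z^0)$ in each cell. For an input word $\omega\in\{1,\dots,N\}^t$, let $g_\omega$ and $c_\omega$ be the branch and the weight of its path from the base point. For $(x,z)$ in the cell, put

$$\sigma_{t,x,z}=N^{-t}\sum_\omega c_\omega\,\delta_{g_\omega(x,z)}.$$

Suppose that the path of $\omega$ from $(x,z)$ has gap greater than $\delta^{1/2}$ at all times before $t$. If neither it nor the base path is relevant, both weights vanish. Otherwise apply (3.3) around a relevant one. By induction on time, the two paths stay $O(\delta^{0.56})$ apart and have the same update times. Their weights differ by $O(j\delta^{0.56})$. Therefore

$$\|Q_t(x,\cdot)-\sigma_{t,x,z}\|_{TV}\le\delta^{1/2}+2\,\mathbb P_x\Big(\min_{s<t}\mathrm{gap}(W_s)\le\delta^{1/2}\Big).\tag{3.4}$$

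*Step 3: averaging over the training set.* The constants in this step do not depend on $z$. Fix a cell, $t$, $x$, $\alpha$ and a frequency $|\xi|\asymp1/\delta$. Write $z=z^0+\delta^{0.9}v$, and let $\vartheta(v)\ge0$ be a fixed smooth cutoff equal to $1$ on the rescaled cube. The mean of $|\hat\sigma_{t,x,z}(\alpha,\xi)|^2$ over the cube is at most

$$N^{-2t}\sum_{\omega,\omega'}c_\omega c_{\omega'}\int\vartheta(v)\,\chi_\alpha(g_\omega)\chi_\alpha(g_{\omega'})\,e^{-i\Phi}\,dv,\qquad\Phi=\xi\cdot(g_\omega-g_{\omega'}).$$

Rescale both $x$ and $z$ by $\delta^{0.9}$. By Step 2, all derivatives of the amplitude are then bounded, and so are all derivatives of $\Phi$ of order at least two.

If $|\nabla_z\Phi(x^0,z^0)|\ge1/\delta$, then $\Phi$ is a linear function of $v$ with slope at least $\delta^{-0.1}$, plus a constant, plus a function with bounded derivatives. Repeated integration by parts makes the integral $O(\delta^{3k})$.

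Now fix $\omega'$, and consider the remaining words $\omega$ that contribute a nonzero term. The base path of such a word is relevant. The vector $\xi'=\delta\,\mathrm{pr}_{g_\omega(x^0,z^0)}\xi$ has length $\asymp1$, and at the base point

$$|(D_zg_\omega)^\top\xi'-y|\le1,\qquad y=\delta\,\nabla_z(\xi\cdot g_{\omega'}).$$

By Corollary 2.5, the proportion of these words is at most $C\Lambda^{-11k}\le C\delta^{3k}$.

So the mean square of each Fourier coefficient is $O(\delta^{3k})$. There are $O(\delta^{-d})$ frequencies. By (3.1) and Markov's inequality, $[\sigma_{t,x,z}]_j>\delta^{1/2}$ on at most a fraction $C\delta^{2k}$ of the cube.

Let $x$ range over $\delta^2$-nets of the sets in the partition of $S$, which have $O(\delta^{-2d})$ points in total. Let $t$ range up to $n_1$. The training sets excluded in this way have measure $O(j\delta^2)$, which is summable in $j$. Moving $x$ by $\delta^2$ within a cell changes $[\sigma_{t,x,z}]_j$ by $O(\delta^{2-1.34})$. Thus, for almost every $z$ and all large $j$,

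$$[\sigma_{t,x,z}]_j\le C\delta^{1/2}\quad\text{for all } x\in S\text{ and } t\le n_1.\tag{3.5}$$

*Step 4.* Fix $z$ satisfying (3.5) and Lemma 3.2. Integrate (3.4) against $P^{n-t}(w,dx)$. Since $n-t\ge n_1$, Lemma 3.2 bounds the result by $C\delta^\gamma$. Combining this with (3.2) and (3.5) proves the lemma. □

From here until the end of the proof of Theorem 3.6, fix $z$, with all $z_i\ne0$, satisfying Lemmas 3.2 and 3.3. The next lemma shows that a density regains a fixed amount of smoothness in logarithmic time.

**Lemma 3.4.** *There are $C,\gamma,h_0>0$ with the following property. Let $\rho$ be a probability density whose logarithm is $M$-Lipschitz, with $M\ge2$. Let $n\ge C\log M$ and $0<h\le h_0$. Then there is a positive measure $\sigma$ of mass at least $1-Ch^\gamma$ such that*

$$O_*\sigma\le\rho P^n\quad\text{for every rotation } O\text{ with }\|O-\mathrm{Id}\|\le h.$$

**Proof.** Choose $C$ so that $M^d\le e^{\lambda n/4}$. Put $\varepsilon_t=h^{1/2}e^{-\lambda(n-t)/2}$. Start the chain from $\rho$, and call a path *good* if, for all $t\le n$,

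$$\Lambda_{t,n}\ge h^{1/4}e^{\lambda(n-t)}\quad\text{and}\quad\mathrm{gap}(W_t)>\varepsilon_t.$$

By Lemma 2.2(b), the first condition fails with total probability $O(h^{1/4})$.

For the second, note that $\rho\le CM^d\le Ce^{\lambda t/4}\varepsilon_t^{-1/2}$, and that each step multiplies the supremum of a density by at most a constant. Hence

$$\mathbb P(\mathrm{gap}(W_t)\le\varepsilon_t)\le C^{t+1}\varepsilon_t^{1/2}.$$

Lemma 3.2 bounds the same probability by $C(\varepsilon_t^\gamma+e^{-\gamma t})$. Interpolating between the two bounds gives $C\varepsilon_t^{\gamma}$, with a smaller $\gamma$. So the path is good with probability at least $1-Ch^\gamma$.

Fix $O$. For a good path put $W'_n=OW_n$, and pull this point back along the branch to obtain $W'_{n-1},\dots,W'_0$. The geodesic distances $e_t$ from $W_t$ to $W_t'$ satisfy $e_{t-1}\le r_te^\kappa(1+Ce_t)e_t$. For small $h$, backward induction gives

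$$e_t\le Ch^{3/4}e^{-\lambda(n-t)/2}.$$

In particular $Re_t<\varepsilon_t$. So $(W'_t)$ is a genuine path of (1.2), with the same inputs and the same update times as $(W_t)$.

For a fixed input word, the map $W_0\mapsto W_0'$ is therefore injective on the good set. Indeed, $W_0'$ determines the branch and $W'_n$, hence $W_n$, hence $W_0$. On each of finitely many pieces this map is the restriction of a diffeomorphism, whose Jacobian has logarithm $O(\sum_te_t)=O(h^{3/4})$. It changes $\log\rho$ by at most $Me_0=O(h^{3/4})$. It thus carries the restriction of $\rho$ to the good set into a measure bounded by $e^{Ch^{3/4}}\rho$.

Run $n$ steps and average over the input words. The lemma follows, with $\sigma$ equal to $e^{-Ch^{3/4}}$ times the law of $W_n$ restricted to good paths. □

Fix $s>0$ smaller than $1/2$ and than the exponents in Lemmas 3.3 and 3.4. Define

$$\|u\|_s=\|u\|_1+\sup_{O\in SO(k),\ O\ne\mathrm{Id}}\|O-\mathrm{Id}\|^{-s}\,\|u\circ O-u\|_1.$$

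Let $\mathcal A_ju$ be the average of $u\circ O$ against a smooth probability density on $SO(k)$ at scale $2^{-j}$, supported in $\|O-\mathrm{Id}\|\le2^{-j}$. Then

$$\|u-\mathcal A_ju\|_1\le2^{-sj}\|u\|_s,\qquad\|\mathcal A_ju\|_{C^1}\le C^{j+1}\|u\|_1.\tag{3.6}$$

In particular, closed balls of $\|\cdot\|_s$ are compact in $L^1$. Lemma 3.4 gives a constant $C_0$ with

$$\|\rho P^n\|_s\le C_0\quad\text{whenever }\log\rho\text{ is } M\text{-Lipschitz, } M\ge2,\ n\ge C\log M.\tag{3.7}$$

**Lemma 3.5.** *For every $u\in L^1$, the sequence $uP^n$ converges in $L^1$ to a stationary limit $u\Pi$. There are $C,\gamma>0$ with*

$$\|uP^n-u\Pi\|_1\le Ce^{-\gamma n}\|u\|_s.$$

*Every stationary probability density $\rho$ satisfies $\|\rho\|_s\le C_0$.*

**Proof.** By (2.1) applied to $-w$, the chain stays put with probability at least $1/N$. So $P=N^{-1}\mathrm{Id}+(1-N^{-1})P'$ for a Markov kernel $P'$. Comparing binomial distributions gives $\|P^{n+1}-P^n\|_{L^1\to L^1}\to0$.

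If $\log\rho$ is Lipschitz, then $(\rho P^n)$ has a limit point by (3.7), and this limit point is stationary. As $P$ is a contraction of $L^1$, the whole sequence converges. By approximation, $uP^n\to u\Pi$ for all $u\in L^1$, uniformly on compact sets. Also $\|\rho\Pi\|_s\le C_0$ for every probability density $\rho$, which proves the last assertion.

Let $\mathcal K$ be the set of probability densities with $\|\rho P^n\|_s\le C_0$ for all $n\ge0$. Put

$$a_n=\sup_{\rho\in\mathcal K}\|\rho P^n-\rho\Pi\|_1,$$

and $a_n=2$ for $n<0$. Then $a_n\to0$ by compactness.

Suppose $\|u\|_s\le B$ and $\|u\|_1\le\varepsilon$, where $0<\varepsilon\le B$. Write $u=\sum_{j\ge0}u_j$, with $u_0=\mathcal A_0u$ and $u_j=(\mathcal A_j-\mathcal A_{j-1})u$. By (3.6),

$$\|u_j\|_1\le b_j:=\min(2\varepsilon,3B2^{-sj}),\qquad\mathrm{Lip}(u_j)\le C^{j+1}b_j.$$

Now $u_j=(u_j^++b_j)-(u_j^-+b_j)$. Each bracket has mass at most $2b_j$ and a $C^{j+1}$-Lipschitz logarithm. By (3.7), once normalized it enters $\mathcal K$ within $C_4(j+1)$ steps, for an integer $C_4\ge1$. Thus

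$$\|uP^n-u\Pi\|_1\le4\sum_jb_j\,a_{n-C_4(j+1)}.\tag{3.8}$$

Apply this to $u=\rho P^{n_0}-\rho\Pi$ with $\rho\in\mathcal K$, for which $u\Pi=0$. Take $B=2C_0$, and choose $\varepsilon$ so small that $4\sum b_j\le1/2$. Choose $n_0$ with $a_{n_0}\le\varepsilon$. We obtain

$$a_{n+n_0}\le4\sum_jb_j\,a_{n-C_4(j+1)}\qquad(n\ge0).$$

For small $\gamma>0$ we have $4\sum_jb_je^{\gamma(n_0+C_4(j+1))}\le1$. Induction gives $a_n\le2e^{\gamma(n_0-n)}$ for all $n$. Substituting this in (3.8), with $\varepsilon=B=\|u\|_s$, finishes the proof. □

We can now prove the main result.

**Theorem 3.6.** *Let $k\ge2$, and let $K\subset(R^k)^N$ be a compact set of training sets of depth at least $30k$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$ and Lebesgue almost every $z\in K$, the chain* (1.2) *has the following properties.*

(i) *Every stationary distribution is absolutely continuous. The stationary distributions are the convex combinations of finitely many ergodic ones.*

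(ii) *There are $M<\infty$ and $\beta\in(0,1)$, and for every $w\in S$ a stationary distribution $\mu_w$, such that*

$$\mathcal W\big(P^n(w,\cdot),\mu_w\big)\le M\beta^n\quad\text{for all } w\in S,\ n\ge0.$$

*For each regular set $A$ there is $M_A$ with $|P^n(w,A)-\mu_w(A)|\le M_A\beta^n$ for all $w$ and $n$.*

(iii) *If $W_0$ has a Lipschitz density, then the law of $W_n$ converges geometrically in total variation.*

**Proof.** Part (iii) follows from Lemma 3.5. That lemma also shows that the set $\mathcal S$ of stationary probability densities is compact in $L^1$.

Fix $w$ and a large $n$, and let $\sigma=P^n(w,\cdot)$. Choose $J=\lfloor cn\rfloor$, with $c$ so small that Lemma 3.3 applies for all $j\le2J$. Convolve each $\sigma^\alpha$ with a smooth probability density at scale $2^{-J}$, supported in a ball of that radius. Lift the results to their hemispheres and add them. This produces a probability density $\rho$ that can be coupled with $\sigma$ at distance at most $C2^{-J}$.

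The $j$th Littlewood–Paley piece of each convolution has $L^1$ norm $O(2^{-\gamma j})$ for $j\le2J$, by Lemma 3.3. For $j>2J$ its norm is $O(2^{J-j})=O(2^{-j/2})$. By Bernstein's inequality, its gradient is larger in $L^1$ by a factor of at most $C2^j$. Summing over $j$ gives $\|\rho\|_s\le C$, uniformly in $n$ and $w$.

Run the two coupled chains with common inputs for $t\le J/2$ steps. Each $f_i$ is $2$-Lipschitz. So the chains stay within $C2^{-J/2}$ of each other, unless the first one reaches a point of gap $O(2^{-J/2})$. By Lemma 3.2, this has probability $O(e^{-\gamma n})$. Together with Lemma 3.5, we get

$$\mathcal W\big(P^{n+t}(w,\cdot),\rho\Pi\big)\le Ce^{-\gamma n}\qquad(J/4\le t\le J/2).$$

Every sufficiently late pair of consecutive times lies in one such range. Hence $\mathcal W(P^n(w,\cdot),P^{n+1}(w,\cdot))\le Ce^{-\gamma n}$, and the distance from $P^n(w,\cdot)$ to $\mathcal S$ tends to zero. So $P^n(w,\cdot)$ converges geometrically to some $\mu_w\in\mathcal S$, uniformly in $w$.

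Let $A$ be regular, and let $A_h$ be the $h$-neighborhood of its boundary. By (3.6), $\mu_w(A_h)\le C_02^{-sj}+C_AC^jh$ for every $j$. So $\mu_w(A_h)\le C'_Ah^\gamma$, with $\gamma$ independent of $A$. Moreover,

$$|P^n(w,A)-\mu_w(A)|\le h^{-1}\mathcal W\big(P^n(w,\cdot),\mu_w\big)+\mu_w(A_h).$$

Taking $h$ to be the square root of the Wasserstein bound, and increasing $\beta$, completes (ii).

If $\mu$ is any stationary distribution, then $\mu=\int P^n(w,\cdot)\,d\mu(w)$ for all $n$. Letting $n\to\infty$ gives $\mu=\int\mu_w\,d\mu(w)$, which is absolutely continuous. So $\mathcal S$ contains all stationary distributions. Distinct ergodic ones are mutually singular, and hence at $L^1$ distance $2$. By compactness there are finitely many. They are the extreme points of $\mathcal S$, which proves (i). □

Some restriction on $A$ in (ii) is unavoidable, because $P^n(w,\cdot)$ is atomic and $\mu_w$ is not.

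Uniqueness can also fail. For $k=2$, take three tight clusters of $60$ examples each, around the unit vectors at angles $0$ and $\pm120^\circ$. These training sets form an open set and have depth at least $60$. On the arc $[-45^\circ,45^\circ]$, the first cluster is never misclassified. The second is misclassified only below about $30^\circ$, and it increases the angle. The third is misclassified only above about $-30^\circ$, and it decreases the angle. For small $\eta$, this arc and its two rotations are therefore disjoint and absorbing.

The following *quadrant condition* excludes such examples:

$$\text{for all orthogonal } w,u\in S\text{ there is an } i\text{ with } w\cdot z_i<0<u\cdot z_i.\tag{3.9}$$

It is an open condition on $z$.

**Corollary 3.7.** *In Theorem* 3.6, *suppose also that every $z\in K$ satisfies* (3.9). *Then $\eta_0$ can be chosen so that, for every $\eta<\eta_0$ and almost every $z\in K$, there is exactly one stationary distribution $\mu$. If $\phi$ is Lipschitz or is the indicator of a regular set, then from every initial vector*

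$$\frac1n\sum_{t=1}^n\phi(W_t)\to\int\phi\,d\mu\quad\text{almost surely.}$$

In particular, the averaged weight vector and the share of votes at any test point, as in Freund and Schapire [10], have non-random limits. These limits do not depend on the initial vector.

**Proof.** By compactness, after decreasing $c_0$ we may strengthen (3.9) to $w\cdot z_i\le-2c_0$ and $u\cdot z_i\ge2c_0$. Let $\rho$ be a stationary density and $E=\{\rho>0\}$. Balls below are geodesic, and inclusions hold up to null sets. Stationarity gives

$$f_i\big(E\cap\{w:w\cdot z_i\le0\}\big)\subset E.$$

First, $E$ contains a ball. Fix $h$ so small that the measure in Lemma 3.4 has mass at least $1/2$. Let $\pi_x$ be the law of $Ox$, where $O$ is Haar distributed on $\|O-\mathrm{Id}\|\le h$. Approximate $\rho$ within $\varepsilon$ in $L^1$ by a density with Lipschitz logarithm, and apply Lemma 3.4 to the approximation. Averaging over $O$ gives $\int\pi_x(E^c)\,d\sigma(x)\le\varepsilon$. The function $x\mapsto\pi_x(E^c)$ is continuous and $\varepsilon$ is arbitrary, so this function vanishes somewhere. Thus $E$ contains a ball.

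Put $r_0=\min(1,c_0/R)$. Suppose that $B(x,r)\subset E$, $r\le r_0$ and $x\cdot z_i\le-2c_0$. Then $w\cdot z_i\le-c_0$ on this ball, so $f_i$ expands all tangent vectors there by at least $1+c\eta$. Hence $B(f_i(x),(1+c\eta)r)\subset E$. Iterating, we find a ball of radius $r_0$ in $E$.

Fix $e\in S$. If the center $x$ is farther than $r_0/2$ from $e$, let $u$ be the direction at $x$ of a shortest geodesic to $e$. Choose $i$ as in the strengthened condition. Since $f_i(x)=x+\eta\,\mathrm{pr}_xz_i+O(\eta^2)$, this update reduces the distance to $e$ by at least $c\eta$, for $\eta$ small in terms of $K$. The new center still carries a ball of radius $r_0$ in $E$. After finitely many steps we obtain $B(e,r_0/2)\subset E$. So no two stationary distributions are mutually singular, and uniqueness follows.

By Theorem 3.6(ii), the series $v=\sum_{n\ge0}(P^n\phi-\int\phi\,d\mu)$ converges uniformly, and $v-Pv=\phi-\int\phi\,d\mu$. The centered sums of $\phi(W_t)$ therefore differ by a bounded amount from a martingale with bounded increments. This gives the strong law. □

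**Corollary 3.8.** *Let $z_1,\dots,z_N$ be drawn independently from an absolutely continuous law on $R^k$. Suppose that this law gives probability at least $\theta>0$ to every quadrant $\{x:w\cdot x<0<u\cdot x\}$ with $w,u\in S$ orthogonal. Let $0<\varepsilon<1$ and $N\ge C_\theta(k+\log(1/\varepsilon))$, where $C_\theta$ depends only on $\theta$. Then, for each sufficiently small $\eta$, the conclusions of Theorem* 3.6 *and Corollary* 3.7 *hold with probability at least $1-\varepsilon$.*

**Proof.** Quadrants have Vapnik–Chervonenkis dimension $O(k)$. Their empirical frequencies therefore deviate uniformly by at most $C\sqrt{(k+\log(2/\varepsilon))/N}$, with probability at least $1-\varepsilon/2$; see [3]. On this event every quadrant contains at least $\theta N/2\ge30k$ examples. So the sample lies in the open set where the depth condition and (3.9) hold. Choose a compact subset $K$ of that set with probability at least $1-\varepsilon$. Its exceptional null set has probability zero. □

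For the Gaussian population $N_k(\bar z,I)$, which is the model of [18] when $k=2$, one may take $\theta=\Phi(-|\bar z|)^2$. Here $\Phi$ is the standard normal distribution function.

Finally, we show that the normalization is essential for the geometric rate.

**Proposition 3.9.** *For almost every training set of depth at least $1$, every $\eta>0$ and every initial vector, the following holds for the standard algorithm* (1.1). *If the laws $\sigma_n$ of $W_n$ converge weakly to $\mu$, then $\mathcal W(\sigma_n,\mu)\ge c(n+1)^{-N^2}$ for some $c>0$ and all $n$.*

**Proof.** By the Borel–Cantelli lemma, almost every $z$ satisfies $|\sum a_iz_i|\ge c|a|^{-N}$ for all nonzero $a\in Z^N$. Two updates that land in the same ball of radius $h$ are then at least $ch^{-1/N}$ steps apart. Each holding time has conditional mean at most $N$. So the long-run expected fraction of time spent in an open ball of radius $h$ is $O(h^{1/N})$, and the $\mu$-measure of the ball obeys the same bound.

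The law $\sigma_n$ has at most $(n+1)^N$ atoms. For $h=c(n+1)^{-N^2}$, the balls of radius $h$ around them have total $\mu$-measure at most $1/2$. Hence $\mathcal W(\sigma_n,\mu)\ge h/2$. □

## 4. Conclusions and Future Research

Geometric convergence of the normalized perceptron does not require a continuous population. For a small learning rate and almost every finite training set of depth at least $30k$, it holds in Wasserstein distance from every initial vector, and all stationary distributions have densities. The reason is that each correction typically shortens the weight vector, so that rescaling to unit length expands the sphere. The standard algorithm has no such expansion, and Proposition 3.9 shows that it almost never converges geometrically.

Several questions remain.

- The constant $30k$ comes from Theorem 2.4 and has not been optimized. We do not know whether depth $1$ suffices.
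- The exceptional null set is not explicit. Training sets with a constant threshold coordinate, or with integer entries, themselves form null sets, so the theorem says nothing about them.
- The proof needs a small learning rate, and it gives no useful bound on $\beta$.
- We have not shown that the stationary distribution is close to an optimal classifier. Venema's conjecture [18] on the limit $\eta\to0$ concerns a symmetric Gaussian population. For a finite training set, the three-cluster example shows that the limit can depend on the initial vector. It would be interesting to identify the limit under condition (3.9).
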